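# Uncomputable Limits of Proximal Alternating Methods for Sparse Discrete Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we show that the convergence theorems for the proximal alternating linearized minimization (PALM) method and the augmented Lagrangian proximal alternating (ALPA) method cannot be made effective in exact arithmetic. For every rational step factor $\gamma>1$ and every $\kappa>1$, we construct a two-block problem with algebraic data, bound constraints, one semi-continuous variable and a strongly convex piecewise quadratic objective of condition number at most $\kappa$. From a computable family of initial points the PALM method converges linearly, but it is undecidable which of the two local minimizers is the limit. For the ALPA method we prove the same undecidability with a rational strictly convex quadratic objective. This holds for a range of parameters containing the step and penalty parameters of its original experiments, provided the inner tolerances decrease no faster than $5^{-k}$. In both cases no computable function bounds the time needed to identify the discrete variable. In contrast, for a quadratic objective on finitely many disjoint polyhedra, the limit of a convergent two-block PALM run with constant short steps is computable.

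**Keywords** Discrete constrained optimization · $l_0$ minimization · Proximal alternating linearized minimization method · Augmented Lagrangian method · Undecidability

## 1 Introduction

This paper concerns iterative methods for the problems

$$\min_{x,y}\ \Psi(x,y)=g(x)+\varphi(x,y)+h(y) \tag{1}$$

and

$$\min_x\ f(x)+g(x)+\lambda\|x_J\|_0\quad\text{s.t.}\quad x_j\in\mathcal D_j\ (j\in J),\quad \|x_J\|_0\le K. \tag{2}$$

Here $\varphi$ and $f$ are smooth, and $g$ and $h$ are proper and lower semi-continuous. Each $\mathcal D_j$ consists of $0$ and finitely many disjoint compact intervals that avoid $0$. Problem (2) has a *penalized form*, with $\lambda>0$ and $K=|J|$, and a *constrained form*, with $\lambda=0$ and $0<K<|J|$.

Bolte, Sabach and Teboulle [2] introduced the PALM method for (1) and proved that its bounded sequences converge for semi-algebraic data. Building on this method and on the penalty decomposition method [3], Teng, Yang, Yu and Song [1] proposed the ALPA method for (2), with additional smooth constraints allowed. Their Theorems 5–7 concern the convergence of the inner loop and the stationarity of accumulation points. They also suggest an end game: stop once the intervals containing the discrete variables have been found, and solve the remaining continuous problem. This raises the question of whether the theorems can be supplemented with a bound on the number of iterations after which these intervals are final, or with a test which certifies that they are.

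Several quantitative results point in this direction. The Kurdyka–Łojasiewicz exponent determines asymptotic rates [2,4], and it is known for many piecewise quadratic problems [5]. The constants in these rates depend on the time at which the sequence settles near its limit. For convex problems, Nutini et al. [6] bounded the identification time of the proximal gradient method under nondegeneracy, and Díaz et al. [7] treated degenerate primal–dual problems.

On the negative side, saturated linear networks can simulate Turing machines [9], and their stability is undecidable [10]. The closest precursor of our construction is due to Šíma, Orponen and Antti-Poika [11], who showed that symmetric analog networks become universal when an external oscillator is supplied. We borrow the ideas of computing at a shrinking scale and of directing a symmetric network by an oscillator. Universal or PSPACE-hard behaviour is also known for learning in games [13] and for online gradient descent [12]. The noncomputability results of Lee et al. [14] have a different cause, namely that the input consists of real numbers known only approximately.

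In this paper, we answer the above question negatively, even when the only nonconvexity is one semi-continuous variable. The main point is that the oscillator can be generated by the method itself, on a fixed strongly convex objective and within the parameter range of the convergence theory. For the PALM method it comes from the alternation of the two blocks. The method is then a monotone descent method with constant, arbitrarily short steps, and the condition number can be arbitrarily close to one. For the ALPA method, with the parameters in Assumption 1 below, it comes from a single multiplier, and the objective is quadratic. We also prove that two-block PALM limits are computable when $\varphi$ is quadratic and $g,h$ are constant on finitely many disjoint polyhedra. So the first example needs its nonquadratic terms, and the second has no analogue for a single inner loop.

Section 2 simulates a register machine by a symmetric iteration driven by an oscillator. Section 3 realizes this iteration inside the two methods. Section 4 proves the computability result, and Section 5 concludes.

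### 1.1 Notation and terminology

We write $[\cdot]_+$ for the componentwise positive part, $\mathbf 1$ for a vector of ones and $e_i$ for a unit vector. For a closed convex set $X$, the symbols $I_X$, $P_X$, $T_X$ and $\mathcal N_X$ denote its indicator function, projection, tangent cone and normal cone. The symbol $\partial$ denotes the limiting subdifferential.

The *pattern* of a point records the connected component in which each discrete variable lies. The *identification time* of a sequence is the first index from which its pattern is constant.

All iterations are carried out in exact arithmetic. Data are rational or real algebraic, so they have finite descriptions and can be compared exactly.

## 2 Simulation of a register machine

A register machine has instructions $1,\dots,s$ and registers $c_1,\dots,c_d\in\mathbb N$. An instruction either increments a register and jumps, or tests a register, decrements it if it is positive, and jumps according to the outcome. Instruction $s$ means "halt" and changes nothing.

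Let $T(n)\in\mathbb N\cup\{\infty\}$ be the number of steps needed to reach instruction $s$ from instruction $1$ with registers $(n,0,\dots,0)$. We fix a machine for which the set $\{n:T(n)<\infty\}$ is undecidable [8].

We first express the machine by layers with nonpositive weights. The encoding is a variant of the standard one [9].

**Lemma 1** *Let $N\ge6$ be even. There are rational vectors $\beta_j$ and entrywise nonnegative rational matrices $W_j$, indexed by $j\in\mathbb Z_N$, and computable rational vectors $V_0(n)\geq0$ with the following properties. The sequence*
$$V_{k+1}=[\beta_k-W_kV_k]_+$$
*is bounded uniformly in $k$ and $n$. A fixed coordinate $\mathrm H$ of $V_{Nm+2}$ equals $0$ for $m<T(n)$ and $1$ for $m\ge T(n)$.*

*Proof* Put $\operatorname{sat}(t)=\min\{1,[t]_+\}$. Encode the current instruction by a unit vector $q$ and the registers by $o_l=2^{-c_l}$. One machine step takes three stages.

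The first stage keeps $q$ and $o$ and computes $z_l=\operatorname{sat}(2o_l-1)$. This equals $1$ if $c_l=0$ and $0$ otherwise.

For $\pi=(i,\alpha)\in\{1,\dots,s\}\times\{0,1\}^d$, let
$$m_\pi=1-q_i+\sum_l\big(\alpha_l(1-z_l)+(1-\alpha_l)z_l\big).$$
This is a nonnegative integer, and it vanishes for exactly one $\pi$. The second stage computes all the numbers $\operatorname{sat}(1-m_\pi)$ and $\operatorname{sat}(o_l-m_\pi)$. They equal $1$ and $o_l$ for that $\pi$, and $0$ for the others.

Since $\pi$ determines the next instruction and the factors in $\{\frac12,1,2\}$ that multiply the $o_l$, the new pair $(q,o)$ is a linear function of these numbers. This is the third stage. We append $N/2-3$ identity stages.

Every stage has the form $w\mapsto\operatorname{sat}(t)$ with $t=Ew+e$ and $0\le w\le\mathbf 1$. Store $w$ together with $\bar w=\mathbf 1-w$, and write $E=E^+-E^-$ with $E^\pm\ge0$. Then
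$$t=e+E^+\mathbf 1-E^+\bar w-E^-w,\qquad \mathbf 1-t=\mathbf 1-e+E^-\mathbf 1-E^+w-E^-\bar w .$$
So one layer of the required form computes $[t]_+$ and $[\mathbf 1-t]_+$. A second layer computes
$$[\mathbf 1-[\mathbf 1-t]_+]_+=\operatorname{sat}(t),\qquad [\mathbf 1-[t]_+]_+=\mathbf 1-\operatorname{sat}(t).$$
All values are uniformly bounded. Let $\mathrm H$ be the coordinate carrying $q_s$ after the first stage. ∎

A gradient step on a quadratic couples the variables symmetrically, so each layer also acts on the preceding one. The following device suppresses this effect.

**Definition 1** A *clock* of period $N$ and rate $r\in(0,1)$ is a linear recursion
$$\xi^{k+1}=A_c\xi^k+B\zeta^k,\qquad \zeta^{k+1}=C\xi^{k+1}+D\zeta^k$$
with the following properties:

(i) $A_c$ is symmetric, and $A_c$ and $D$ are invertible.

(ii) There is a solution $r^k(\bar\xi_k,\bar\zeta_k)$ in which $(\bar\xi_k,\bar\zeta_k)$ is $N$-periodic.

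(iii) There are vectors $\ell_j$, $j\in\mathbb Z_N$, such that $\ell_j^\top\bar\xi_k=0$ if $k\equiv j-1$, and $\ell_j^\top\bar\xi_k\ge1$ otherwise.

Fix a clock of even period $N\ge6$, a number $a\in(0,1)$, and two small positive rationals $\mu$ and $\delta$. Throughout, $\mu$ is chosen first and $\delta$ afterwards. Consider the linear equations

$$\delta\tilde\xi_{j+1}=A_c\tilde\xi_j+B\tilde\zeta_j-\ell_j,\qquad \delta\tilde\zeta_{j+1}=\delta C\tilde\xi_{j+1}+D\tilde\zeta_j,\qquad j\in\mathbb Z_N. \tag{3}$$

For $\delta=0$ their unique solution is $\tilde\xi_j=A_c^{-1}\ell_j$, $\tilde\zeta_j=0$. Hence for small $\delta$ they have a unique solution, which tends to this one as $\delta\to0$.

Let $u=(\xi,b,v)$, where $b=(b_j)_{j\in\mathbb Z_N}$ consists of scalars and $v=(v_j)_{j\in\mathbb Z_N}$ consists of vectors of the sizes of the layers in Lemma 1. Write $v_{\mathrm H}$ for the coordinate $\mathrm H$ of $v_2$. Define a symmetric matrix $A$ with diagonal blocks $A_c$ on $\xi$ and $aI$ on $(b,v)$. Its remaining nonzero blocks are the following ones and their transposes:

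$$\begin{aligned}
A[b_j,\xi]&=-\mu\ell_j^\top, & A[v_2,\xi]&=-\mu e_{\mathrm H}\ell_2^\top,\\
A[b_{j+1},b_j]&=\delta+\mu^2\ell_{j+1}^\top\tilde\xi_j,\qquad & A[v_j,b_j]&=-\mu\mathbf 1,\\
A[v_{j+1},v_j]&=-\delta W_j, & A[v_{j+1},b_j]&=\delta^2\beta_j+\chi_j,
\end{aligned}$$

where $\chi_1=\mu^2(\ell_2^\top\tilde\xi_1)e_{\mathrm H}$ and $\chi_j=0$ for $j\neq1$. By taking $\mu$ and $\delta$ small, we can make $A$ arbitrarily close to $\operatorname{diag}(A_c,aI)$.

Let $\Pi$ project $b$ and $v$ componentwise onto $[0,1]$ and leave $\xi$ unchanged. We consider the iteration

$$u^{k+1}=\Pi\big(Au^k+(B\zeta^k,0,0)\big),\qquad \zeta^{k+1}=C\xi^{k+1}+D\zeta^k. \tag{4}$$

**Lemma 2** *For each $\mu>0$ and all sufficiently small $\delta$, the following holds for every $n$. Put $k^*=NT(n)+2$. For $0\le k\le k^*$, a solution of (4) is given by*

$$\xi^k=r^k\bar\xi_k+\mu\delta^{k+1}\tilde\xi_k,\quad \zeta^k=r^k\bar\zeta_k+\mu\delta^{k+1}\tilde\zeta_k,\quad b^k_j=\delta^{k+1},\quad v^k_j=\delta^{k+2}V_k, \tag{5}$$

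*where $j\equiv k$ and all other $b_i^k$ and $v_i^k$ vanish. If $k^*<\infty$, then $\xi^{k^*+1}$ equals the expression in (5) minus $\mu\delta^{k^*+2}\ell_2$.*

*Proof* Take $\delta<r$, assume (5) at time $k\equiv j$, and compute the argument of $\Pi$. The constants in the $O(\cdot)$ terms do not depend on $k$, $n$ or $\delta$.

The variables $b,v$ contribute $-\mu\delta^{k+1}\ell_j-\mu v^k_{\mathrm H}\ell_2$ to $\xi$. By Lemma 1, $v_{\mathrm H}^k=0$ for $k<k^*$ and $v_{\mathrm H}^{k^*}=\delta^{k^*+2}$. Together with (3), this proves the assertions about $\xi$ and $\zeta$.

Since $\ell_{j+1}^\top\bar\xi_k=0$, the entry for $b_{j+1}$ is
$$-\mu^2\delta^{k+1}\ell_{j+1}^\top\tilde\xi_j+(\delta+\mu^2\ell_{j+1}^\top\tilde\xi_j)\delta^{k+1}=\delta^{k+2}.$$
The entry for any other $b_i$ is at most $-\mu r^k+O(\delta^{k+1})$, which is negative.

The entry for $v_{j+1}$ is $\delta^{k+3}(\beta_j-W_jV_k)$. When $j=1$, the term $\chi_1$ cancels the contribution of $\xi$ to $v_{\mathrm H}$. The entries for the remaining layers are
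$$a\delta^{k+2}V_k-\mu\delta^{k+1}\mathbf 1<0\ \text{ for } v_j,\qquad -\delta^{k+3}W_{j-1}^\top V_k\le0\ \text{ for } v_{j-1},$$
and zero for the others. When $j\ne1$, the coordinate $v_{\mathrm H}$ receives the additional term $-\mu\ell_2^\top\xi^k<0$.

No entry of $b$ or $v$ reaches $1$ for small $\delta$. Applying $\Pi$ therefore gives (5) at time $k+1$. ∎

## 3 Uncomputability of the limits

### 3.1 Proximal alternating linearized minimization method for problem (1)

With constants $t_1,t_2>0$, one step of the PALM method is

$$\begin{aligned}
x^+&\in\arg\min_{x'}\ g(x')+\tfrac{t_1}2\big\|x'-x+t_1^{-1}\nabla_x\varphi(x,y)\big\|^2,\\
y^+&\in\arg\min_{y'}\ h(y')+\tfrac{t_2}2\big\|y'-y+t_2^{-1}\nabla_y\varphi(x^+,y)\big\|^2 .
\end{aligned} \tag{6}$$

One takes $t_i=\gamma_iL_i$, where $\gamma_i>1$ and $L_1,L_2$ are Lipschitz constants of the two partial gradients. Suppose that $\Psi$ is semi-algebraic, that $\Psi,g,h$ are bounded below, and that $\nabla\varphi$ is Lipschitz. Then every bounded sequence converges to a critical point, and $\operatorname{dist}(0,\partial\Psi)$ tends to zero along it [2].

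The next theorem shows that the critical point cannot be computed from the starting point.

**Theorem 1** *Let $\gamma>1$ be rational and let $\kappa>1$. There are an instance of (1) with real algebraic data, a computable sequence of initial points indexed by $n$, and an integer $N$ such that the following statements hold.*

*(i) The function $\varphi$ is piecewise quadratic and $(1/\kappa)$-strongly convex, and $\nabla\varphi$ is $1$-Lipschitz. The function $g$ is the indicator of bound constraints. The function $h$ is the indicator of the constraint $z\in\{0\}\cup[2,3]$ on one coordinate $z$ of $y$. There are exactly two local minimizers: the origin, and the global minimizer $(\bar x,\bar y)$, which has a smaller value.*

*(ii) From the $n$-th initial point, the PALM method with $t_1=t_2=\gamma$ is uniquely defined and converges R-linearly, with a ratio independent of $n$. If $T(n)=\infty$, the limit is the origin. Otherwise the limit is $(\bar x,\bar y)$, and the identification time is $NT(n)+2$.*

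*Proof* Choose rationals $a\in(0,1)$ and $\Delta>0$ with
$$\frac1{\kappa\gamma}\le1-a-\Delta,\qquad 1-a+\Delta\le\frac1\gamma,\qquad a+2\Delta<1.$$
For a large even $N$, put $\omega=2\pi/N$ and $\nu=2\sqrt a\sin(\pi/N)$. For $\xi\in\mathbb R^3$ and $\zeta\in\mathbb R^2$, consider

$$\xi_i^+=a\xi_i-\nu\zeta_i,\qquad \zeta_i^+=a\zeta_i+\nu\xi_i^+\quad(i=1,2),\qquad \xi_3^+=a\xi_3. \tag{7}$$

Each of the two planar maps has determinant $a^2$ and trace $2a-\nu^2=2a\cos\omega$. So (7) has a solution with $\xi^k=a^k(\cos\omega k,\sin\omega k,1)$ and with $a^{-k}\zeta^k$ periodic. Choose $\ell_j$ so that
$$\ell_j^\top\bar\xi_k=\frac{1-\cos\omega(k-j+1)}{1-\cos\omega}.$$
Then (7) is a clock of rate $a$ with $A_c=aI$. Let $A$ be the matrix of Section 2 for this clock.

The coupling in (7) has opposite signs in the two equations. To produce it by descent steps on one function, define
$$S(p,w)=\tfrac14\big((p+w)|p+w|+(p-w)|p-w|\big).$$
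This function is $C^1$ and piecewise quadratic, and it equals $\frac12\operatorname{sgn}(p)(p^2+w^2)$ when $|w|<|p|$. Introduce two scalar variables $s,s'$, and set
$$p=s-\frac{1+a}2s',\qquad \Gamma=\frac\nu2\sum_{i=1}^2\big(S(p,\xi_i+\zeta_i)-S(p,\xi_i-\zeta_i)\big).$$
Then $\nabla\Gamma$ is Lipschitz with a constant $O(\nu)$, and

$$\Gamma=\nu\operatorname{sgn}(p)(\xi_1\zeta_1+\xi_2\zeta_2)\quad\text{whenever } |p|>\max_{i=1,2}(|\xi_i|+|\zeta_i|). \tag{8}$$

Let $x=(u,s)$ and $y=(\zeta,s',z)$. Let $g$ restrict $b$ and $v$ to $[0,1]$, and let $h$ be as in (i). Define
$$\frac{\varphi}\gamma=\frac{1-a}2\|(x,y)\|^2+E,\qquad E=\tfrac12u^\top(aI-A)u+\Gamma-z\Big(1+\mu v_{\mathrm H}-\mu\delta^2\sum_jb_j\Big).$$
Choose $N$ large, and then $\mu$ and $\delta$ small, so that $\nabla E$ is $\Delta$-Lipschitz. This gives the stated convexity and smoothness.

Each of the two convex pieces $z=0$ and $z\in[2,3]$ has exactly one local minimizer. On the first piece it is the origin, with value $0$. The point with $z=2$ and all other coordinates zero has value $-2a\gamma<0$. This proves (i).

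Start from (5) at $k=0$, with $z=0$ and $s=s'=R$ for a large integer $R$ independent of $n$. In each half-step, (6) projects $ax-\nabla_xE$ or $ay-\nabla_yE$ onto the corresponding constraint set.

Suppose that at time $k<k^*$ the formulas (5) hold, $z=0$ and $s=s'=Ra^k$. In the $x$-step we have $p=\frac{1-a}2Ra^k$. Since $\xi^k$ and $\zeta^k$ are $O(a^k)$, formula (8) applies with $p>0$. Hence $s$ is multiplied by $a$, and $u$ is updated as in (4).

In the following $y$-step we have $p=-\frac{1-a}2Ra^k$, and (8) applies with $p<0$. Hence $s'$ is multiplied by $a$, and $\zeta$ is updated as in (4). The number that is projected onto $\{0\}\cup[2,3]$ is
$$1+\mu\big(v_{\mathrm H}^{k+1}-\delta^{k+4}\big).$$
It is less than $1$ if $k+1<k^*$. It is greater than $1$ if $k+1=k^*$, because then $v_{\mathrm H}^{k+1}=\delta^{k+3}$.

Thus, if $T(n)=\infty$, the iterates are $O(a^k)$. Otherwise $z$ enters $[2,3]$ at time $k^*$. From then on, the number that is projected is at least $1+2a-\mu\delta^2N>1$. So the method coincides with the PALM method on the convex piece $z\in[2,3]$, which fixes $(\bar x,\bar y)$. Projections onto convex sets are nonexpansive, so each step multiplies $\max\{\|x-\bar x\|,\|y-\bar y\|\}$ by at most $a+2\Delta<1$. This proves (ii). ∎

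*Remark 1* One may add to each block a decoupled coordinate with curvature $1$, started at zero. Then $L_1=L_2=1$ are the smallest Lipschitz constants, and the run is unchanged.

### 3.2 Augmented Lagrangian proximal alternating method for problem (2)

We recall the method of [1] for a quadratic $f$. Let $h(y)$ be $\lambda\|y\|_0$ plus the indicator of the discrete and cardinality constraints. The augmented Lagrangian subproblem is (1) with
$$\varphi(x,y)=f(x)+\eta^\top(x_J-y)+\frac\rho2\|x_J-y\|^2.$$
We use the exact Lipschitz constants $L_1=\|\nabla^2_{xx}\varphi\|$ and $L_2=\rho$. Fix a feasible point $x^{\rm feas}$ and a number $\Upsilon$ that is at least the objective value at $x^{\rm feas}$ and at least the initial value of $\Psi$.

**ALPA method, outer iteration $k$:**

1. With $(\eta,\rho)=(\eta^k,\rho_k)$, perform steps (6), at least one, until $\operatorname{dist}(0,\partial\Psi)<\varepsilon_k$. Call the result $(x^{k+1},y^{k+1})$.
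2. Set $\eta^{k+1}=\eta^k+\rho_k(x_J^{k+1}-y^{k+1})$.
3. If $k=0$ or $\|x_J^{k+1}-y^{k+1}\|\le\theta\|x_J^k-y^k\|$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\max\{\sigma\rho_k,\|\eta^{k+1}\|^{1+\tau}\}$.
4. If $\Psi(x^{k+1},y^{k+1})>\Upsilon$ for the updated $\eta$ and $\rho$, start the next inner loop at $(x^{\rm feas},x_J^{\rm feas})$. Otherwise start it at $(x^{k+1},y^{k+1})$.

**Assumption 1** *The parameters are rational and satisfy*
$$1<\gamma_1\le1.02,\quad \gamma_2>1,\quad 0.87\le\theta<1,\quad \sigma>1,\quad 0<\tau<1,\quad \rho_0>0.$$
*The initial multiplier is $\eta^0=0$. The tolerances $\varepsilon_k$ decrease to zero, and $\inf_k5^k\varepsilon_k>0$.*

The experiments in [1] use $\gamma_1=\gamma_2=1.001$, $\theta=0.9$, $\sigma=1.1$, $\tau=0.01$, $\rho_0=10^{-6}$ and $\eta^0=0$. These values lie in the stated range.

**Theorem 2** *Under Assumption 1, there are a rational instance of (2) and computable rational initial points $(x^0(n),0)$ such that the following statements hold.*

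*(i) The function $f$ is a strictly convex quadratic, and $g$ is the indicator of a bounded box. We may take the penalized form with $|J|=1$, or the constrained form with $|J|=2$ and $K=1$. The origin is a strict local minimizer, and the unique global minimizer $\bar x$ has a smaller value.*

*(ii) For every admissible $x^{\rm feas}$ and $\Upsilon$, the ALPA sequence $x^k$ converges. If $T(n)=\infty$, the limit is the origin. Otherwise the limit is $\bar x$, and the identification time of $y^k$ is $6T(n)+3$.*

*Proof* We first normalize. Multiply the variables of an instance by $\varkappa>0$ and its objective values by $\rho_0\varkappa^2$. The run on the new instance corresponds to a run on the old one with initial penalty $1$ and tolerances $\varepsilon_k/(\rho_0\varkappa)$. The only other change is a constant factor in front of $\|\eta^{k+1}\|^{1+\tau}$ in step 3. So we may assume that $\rho_0=1$ and $\varepsilon_k>c\,5^{-k}$ for a constant $c$ of our choice, provided that we allow such a factor.

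*The clock.* Let $r=3/17$, $t_0=289/266$ and
$$A_c=\begin{pmatrix}11/289&1/17&0\\1/17&4/17&0\\0&0&3/17\end{pmatrix},\qquad B=-\frac{e_1}{t_0},\qquad C=e_1^\top,\qquad D=1.$$
Let $p_k$ be $6$-periodic with $(p_0,\dots,p_5)=(4,3,1,0,1,3)$. It satisfies $p_{k+1}=p_k-p_{k-1}+2$ and $p_{k+3}=4-p_k$. Substitution shows that
$$\bar\xi_k=(17p_{k-1}-3p_k,\ -3p_k-2p_{k-1}-18,\ 1),\qquad \bar\zeta_k=-3p_k$$
gives a solution as in Definition 1(ii). Put
$$\ell_4=\tfrac1{57}(-2,-17,-306),\quad \ell_5=\tfrac1{19}(1,-1,-18),\quad \ell_3=\ell_4-\ell_5+2e_3,\quad \ell_{j+3}=4e_3-\ell_j .$$
Then $\ell_j^\top\bar\xi_k=p_{k-j+4}$, so we have a clock of period $6$.

Two signs will be needed. First, $(\ell_2)_1=-1/19$. Second, $(A_c^{-1}\ell_4)_1=289/171$, so (3) gives

$$\tilde\zeta_3=\delta\big(\tilde\zeta_4-(\tilde\xi_4)_1\big)=-\delta\big(\tfrac{289}{171}+o(1)\big)\qquad(\delta\to0). \tag{9}$$

*The instance.* Take $A$ from Section 2 with $a=1/2$, and put $Q=t_0(I-A)-e_1e_1^\top$. The upper $2\times2$ blocks of $A_c-\frac1{51}I$ and of $I-A_c-e_1e_1^\top/t_0$ have positive diagonals and determinants $23/44217$ and $139/4913$. Hence, for small $\mu$ and $\delta$,
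$$A\succ\tfrac1{51}I,\qquad Q\succ0.$$

Let $\eta^*=12-\mu\delta\tilde\zeta_0$. This is the negative of $\zeta^0$ in (5), and it is close to $12$. With one more scalar variable $x_0$ and a large rational $\Lambda\ge t_0$, define
$$f(u,x_0)=\tfrac12u^\top Qu-\eta^*\xi_1+\frac{t_0}{2\gamma_1}x_0^2+\Lambda x_0.$$
Let $g=I_X$, where the box $X$ is given by $|\xi_1|\le90$, $|\xi_2|,|\xi_3|\le40$ and $b,v,x_0\in[0,1]$.

The discrete variable is $\xi_1$, with $\mathcal D=\{0\}\cup[G,30]$. In the penalized form, take $\lambda=G=(2\eta^*-2)/\gamma_2$. In the constrained form, take $\lambda=0$ and $G=2\eta^*/\gamma_2$. In both cases

$$\frac{\gamma_2G}2+\frac\lambda G=\eta^*,\qquad \gamma_2G>\eta^*+6,\qquad G<25. \tag{10}$$

In the constrained form we also add a decoupled discrete variable $x'\in\mathcal D$, with cost $\frac12Q_{11}x'^2$, bound $|x'|\le90$ and initial value $0$. This variable, its copy in $y$ and its multiplier remain zero, so we omit them from the notation.

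Since $Q_{11}=6/133$, $Q_{12}=-17/266$, and the other entries of the first row of $Q$ are $O(\mu)$, we have

$$5\le\phi(x):=-\frac{\partial f}{\partial\xi_1}(x)\le19\qquad\text{on }X. \tag{11}$$

On the piece $\xi_1=0$, the unique minimizer is the origin, with value $0$. The point with $\xi_1=30$ and all other coordinates zero has a negative objective value. Thus the minimizer $\bar x$ on the piece $\xi_1\in[G,30]$ is the global one, and (i) follows.

Because $A\succ\frac1{51}I$ and $\gamma_1\le51/50$, at $\rho=1$ the norm $L_1$ is attained on the coordinate $x_0$. Therefore

$$t_1=t_0\ \text{ at }\rho=1,\qquad \rho\le t_1\le t_0+\gamma_1(\rho-1)\le t_0\rho\ \text{ for }\rho\ge1. \tag{12}$$

The $y$-step is applied to the number
$$w=y+\frac{\xi_1^+-y+\eta/\rho}{\gamma_2}.$$
It returns $0$ if $w<w^*(\rho)$ and $P_{[G,30]}(w)$ if $w>w^*(\rho)$, where $w^*(\rho)=G/2+\lambda/(\gamma_2\rho G)$. By (10), $w^*(\rho)\le w^*(1)=\eta^*/\gamma_2$.

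We start from $u^0$ in (5), with $x_0=1$ and $y=0$. The first step sets $x_0=0$, and $x_0$ stays there. We describe the run without restarts, and verify afterwards that step 4 never causes one.

*Before the machine halts.* Put $\zeta=\eta-\eta^*$. While $\rho=1$ and $y=0$, one PALM step followed by step 2 is exactly (4). The bounds on $\xi$ are inactive along (5). The $y$-step returns $0$ if $\zeta^k+\xi_1^{k+1}<0$, and a point of $[G,30]$ if this number is positive.

For $k<k^*$ the number equals
$$-3r^{k+1}p_{k+1}+\mu\delta^{k+2}\tilde\zeta_{k+1}.$$
It is negative when $p_{k+1}\ge1$, since $\delta$ is small. When $p_{k+1}=0$, it is negative by (9).

One PALM step suffices in step 1. Indeed, $0$ is isolated in $\operatorname{dom}h$, so $\partial h(0)$ is the whole space. The optimality condition of the $x$-step then gives
$$\operatorname{dist}(0,\partial\Psi)\le t_0\|x^{k+1}-x^k\|=O(r^k).$$
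The constant is independent of $n$ and $\Lambda$. Since $r<1/5$, a suitable choice of $c$ makes this smaller than $\varepsilon_k$.

The penalty parameter also stays equal to $1$. The first coordinates of $\bar\xi_0,\dots,\bar\xi_5$ are $39,59,48,17,-3,8$. Hence, uniformly in $k<k^*$ as $\delta\to0$,
$$\frac{|\xi_1^{k+1}|}{|\xi_1^k|}\le\frac3{17}\cdot\frac{39}8+o(1)=\frac{117}{136}+o(1)<0.87.$$

Consequently the method follows (5) up to time $k^*$. If $T(n)=\infty$, it converges to the origin. Otherwise Lemma 2 and (9) give, in the first inner step of iteration $k^*$,
$$\zeta^{k^*}+\xi_1^+=\mu\delta^{k^*+2}\big(\tilde\zeta_3+\tfrac1{19}\big)\in(0,1),$$
and $y$ jumps into $[G,30]$.

*After the jump.* Put $d=\xi_1-y+\eta/\rho$. We claim that after each PALM step, from the jump on,

$$y\in[G,30],\qquad |d|\le25,\qquad |\eta|\le25\rho,\qquad |\xi_1|\le80. \tag{13}$$

This holds at the jump, where $\rho=1$, $|\eta|\le25$ and $d+y\in(\eta^*,\eta^*+1)$.

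Steps 2 and 3 replace $\eta$ by $\rho d$ and do not decrease $\rho$. So they preserve $|\eta|\le25\rho$, and they leave $|d|\le75$. The next $x$-step, before projection onto $X$, replaces $d$ by
$$d'=\Big(1-\frac\rho{t_1}\Big)d+\frac{\phi(x)}{t_1}.$$
By (12), $0\le1-\rho/t_1<0.08$ and $t_1\geq1$. With (11) this gives $-6\le d'\le25$. The new value $\xi_1=d'+y-\eta/\rho$ has modulus at most $80$, so the projection does not change it.

By (10), $w\ge G-6/\gamma_2>w^*(\rho)$. Thus the new $y$ equals $P_{[G,30]}(w)$, which lies between $y$ and $y+d'/\gamma_2$. The new $d$ therefore has modulus at most $|d'|$. This proves (13).

Every inner loop terminates, by the result of [2] quoted in Section 3.1. At its end, $\xi_1$ is strictly within its bounds, so $|\eta^{k+1}-\phi(x^{k+1})|<\varepsilon_k$. Hence all multipliers, before and after the jump, are bounded by $c_1=25+\varepsilon_0$. It follows that

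$$|\xi_1^{k+1}-y^{k+1}|\le\frac{2c_1}{\rho_k},\qquad \rho_{k+1}\le c_2\rho_k, \tag{14}$$

with $c_2$ independent of $n$ and $\Lambda$.

By (14), the value tested in step 4 is at most
$$\max\{f(x):x\in X,\ x_0=0\}+\lambda+2c_1^2(1+c_2).$$
This bound does not depend on $\Lambda$. On the other hand, $\Upsilon\ge\Lambda-90\eta^*$, because $x_0=1$ initially. Choosing $\Lambda$ large excludes all restarts.

Finally, $\xi_1^k-y^k\to0$. This follows from (14) if $\rho_k\to\infty$, and from step 3 if $\rho_k$ is bounded. After the jump, the stopping test of step 1 gives
$$\operatorname{dist}\big(0,\nabla f(x^k)+\eta^ke_1+\mathcal N_X(x^k)\big)\to0,\qquad \operatorname{dist}\big(\eta^k,\mathcal N_{[G,30]}(y^k)\big)\to0.$$
So every accumulation point of the bounded sequence $x^k$ minimizes $f$ on $\{x\in X:\xi_1\in[G,30]\}$. Hence $x^k\to\bar x$. ∎

The two theorems have the following common consequence.

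**Corollary 1** *For the families of runs in Theorems 1 and 2, the following statements hold.*

*(i) No algorithm, given $n$, approximates the limit with an error smaller than half the distance between the two possible limits.*

*(ii) The identification time is finite for every $n$, but it is not bounded by any computable function of $n$.*

*(iii) Any algorithmic rule that reads the data and the iterates, stops on every run and predicts the final pattern, is wrong for infinitely many $n$.*

*Proof* An algorithm as in (i) would decide whether $T(n)<\infty$. A computable bound as in (ii) would bound every finite $T(n)$, with the same consequence.

For (iii), note that the iterates before the jump are computable. Generate them until either the jump occurs or the rule stops. In the first case $T(n)<\infty$; in the second case use the prediction. If the rule made only finitely many errors, correcting them by a finite table would decide whether $T(n)<\infty$. ∎

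*Remark 2* The optimization problems themselves are easy, since they reduce to at most three strictly convex programs. The obstruction lies in the trajectories. On a nonhalting run, the argument of the discrete projection converges to its switching threshold without reaching it. The instances depend on the parameters of the methods, and we make no claim about perturbed data or floating-point runs.

## 4 Computability analysis

In this section we show that the inner loop alone cannot produce the behaviour of Theorem 2. We use the following property of a polyhedron $X$ [15, Section 4.1]. For every $p$ and all sufficiently small $d$,

$$P_X(p+d)=P_X(p)+P_{\mathcal K}(d),\qquad \mathcal K=T_X(P_X(p))\cap(p-P_X(p))^\perp. \tag{15}$$

**Lemma 3** *Let $U,W$ be polyhedral cones and $M$ a matrix. Suppose that*
$$u_l=P_U(Mw_l),\qquad w_{l+1}=P_W(M^\top u_l).$$
*Then, for all large $l$, $w_l$ is a finite sum $\sum_i\lambda_i^lv_i$ with distinct $\lambda_i>0$. If $U$, $W$ and $M$ have algebraic data, the $\lambda_i$ are algebraic.*

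*Proof* We may assume that $w_0\in W$ and that no term vanishes. For a closed convex cone, $p-P_U(p)$ is orthogonal to $P_U(p)$ and lies in the polar cone. Hence
$$\|u_l\|^2=\langle M^\top u_l,w_l\rangle\le\langle w_{l+1},w_l\rangle,\qquad \|w_{l+1}\|^2=\langle Mw_{l+1},u_l\rangle\le\langle u_{l+1},u_l\rangle .$$
So the ratios of consecutive terms of $\|w_0\|,\|u_0\|,\|w_1\|,\dots$ are nondecreasing, with a limit $s\in(0,\|M\|]$. The first inequality then shows that the angle between $w_l$ and $w_{l+1}$ tends to zero.

Let $v$ be an accumulation point of $w_l/\|w_l\|$. By continuity, there is a unit vector $u$ with $P_U(Mv)=su$ and $P_W(M^\top u)=sv$. Put $m=Mv-su$ and $m'=M^\top u-sv$.

By (15) and homogeneity, if the angle between $w_l$ and $v$ is below some fixed $\alpha\in(0,\pi/2)$, then $u_l\perp m$ and $w_{l+1}\perp m'$. Choose $l$ such that both $w_{l-1}$ and $w_l$ are within this angle of $v$. Then also $w_l\perp m'$, and
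$$\langle w_{l+1},v\rangle\ge\langle u_l,Mv\rangle=s\langle u_l,u\rangle\ge s\langle w_l,M^\top u\rangle=s^2\langle w_l,v\rangle .$$
Since $\|w_{l+1}\|\le s^2\|w_l\|$, the angle with $v$ does not increase. The argument therefore applies at every later index, and the angle tends to zero. Moreover, $s^{-2l}\langle w_l,v\rangle$ is positive and nondecreasing, while $s^{-2l}\|w_l\|$ is nonincreasing. Thus $s^{-2l}w_l\to\beta v$ for some $\beta>0$.

By (15), for large $l$ the differences $w_l-\beta s^{2l}v$ and $u_l-\beta s^{2l+1}u$ satisfy the same recursion, with the cones $T_U(u)\cap m^\perp$ and $T_W(v)\cap m'^\perp$. They are $o(s^{2l})$. So either they eventually vanish, or the preceding argument applies to them with a strictly smaller value of $s$.

Every cone obtained in this way arises from the original inequalities by dropping some and turning others into equations. The number $s$ is a singular value of $P_FMP_{F'}$, where $F$ and $F'$ are the spans of the smallest faces containing $u$ and $v$. Hence only finitely many values of $s$ can occur, and they are algebraic when the data are. The process therefore stops. ∎

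**Theorem 3** *In problem (1), let $\varphi$ be quadratic. Let each of $g$ and $h$ be constant on each of finitely many disjoint polyhedra, and $+\infty$ elsewhere. Assume that*
$$t_1>\|\nabla^2_{xx}\varphi\|,\qquad t_2>\|\nabla^2_{yy}\varphi\|,$$
*that ties in (6) are resolved by a fixed order of the polyhedra, and that all data are real algebraic. There is an algorithm which, given the data and an algebraic initial point from which the PALM sequence converges, returns the exact limit and the last index at which a block changes its polyhedron.*

*Proof* A convergent sequence eventually stays in one polyhedron in each block. From then on, (6) consists of projections onto these polyhedra. Rescale the blocks so that $t_1=t_2=1$, and subtract the limit. By (15), for large $l$,
$$x_{l+1}=P_{\mathcal K}(Ax_l+By_l),\qquad y_{l+1}=P_{\mathcal K'}(B^\top x_{l+1}+Cy_l).$$
Here $\mathcal K,\mathcal K'$ are polyhedral cones with algebraic descriptions, $A=I-\nabla^2_{xx}\varphi\succ0$, $C=I-\nabla^2_{yy}\varphi\succ0$ and $B=-\nabla^2_{xy}\varphi$. This is the recursion of Lemma 3 with
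$$w_l=(A^{1/2}x_l,\,y_l),\qquad u_l=(x_{l+1},\,C^{1/2}y_l),\qquad M=\begin{pmatrix}A^{1/2}&B\\0&C^{1/2}\end{pmatrix},$$
where $U$ is the product of $\mathcal K$ with the $y$-space and $W$ is the product of the $x$-space with $\mathcal K'$.

Hence the original iterates have the form
$$(x^l,y^l)=v_0+\sum_{i\ge1}\lambda_i^lv_i\qquad(l\ge l_0),$$
with finitely many distinct algebraic $\lambda_i\in(0,1)$. The iterates are algebraic, so a Vandermonde system shows that all the $v_i$ are algebraic.

The algorithm enumerates all algebraic expressions of this form, together with all $l_0$. For each of them, it checks that the expression gives the correct iterate at $l_0$, and that the PALM map sends its value at $l$ to its value at $l+1$ for every $l\ge l_0$.

This check is decidable. The graph of the PALM map is described by finitely many polynomial sign conditions, which can be computed by quantifier elimination. Substituting the expression turns each polynomial into an exponential sum in $l$ with positive algebraic bases. Such a sum is identically zero or has the sign of its dominant term from a computable index on. The finitely many earlier indices are checked directly.

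The enumeration therefore ends with a correct expression, and $v_0$ is the limit. The same sign test, applied to the inequalities of the polyhedra, gives the last change. ∎

*Remark 3* Theorem 3 covers the subproblems of [1] when $f$ is quadratic, $g$ is the indicator of a polyhedron, and any additional constraints are affine equations. In particular, it covers every inner loop in Theorem 2. Theorem 1 concerns the general problem (1), and its coupling is not of the special form used in those subproblems.

## 5 Conclusion

We have shown that the convergence results for the PALM and ALPA methods cannot in general be strengthened to a computable bound on the identification time, or to a stopping rule that always predicts the final pattern. For the PALM method this holds for every rational common step factor $\gamma>1$, on piecewise quadratic problems with condition number arbitrarily close to one. For the ALPA method it holds under Assumption 1, on rational strictly convex quadratic problems over a box. One semi-continuous variable suffices, or two in the cardinality-constrained form.

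For quadratic couplings and polyhedral pieces, convergent two-block PALM runs with constant short steps have computable limits. We do not know whether the conclusion of Theorem 2 persists when the inner tolerances decrease arbitrarily fast.

## References

1. Teng, Y., Yang, L., Yu, B., Song, X.: *An augmented Lagrangian proximal alternating method for sparse discrete optimization problems.* Manuscript.
2. Bolte, J., Sabach, S., Teboulle, M.: *Proximal alternating linearized minimization for nonconvex and nonsmooth problems.* Math. Program. 146, 459–494 (2014)
3. Lu, Z., Zhang, Y.: *Sparse approximation via penalty decomposition methods.* SIAM J. Optim. 23, 2448–2478 (2013)
4. Attouch, H., Bolte, J.: *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features.* Math. Program. 116, 5–16 (2009)
5. Li, G., Pong, T.K.: *Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods.* Found. Comput. Math. 18, 1199–1232 (2018)
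6. Nutini, J., Schmidt, M., Hare, W.: *"Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern?* Optim. Lett. 13, 645–655 (2019)
7. Díaz, M., Izquierdo Lehmann, P., Lu, H., Yang, J.: *Active set identification and rapid convergence for degenerate primal-dual problems.* arXiv:2602.10436 (2026)
8. Minsky, M.: *Computation: Finite and Infinite Machines.* Prentice-Hall (1967)
9. Siegelmann, H.T., Sontag, E.D.: *On the computational power of neural nets.* J. Comput. Syst. Sci. 50, 132–150 (1995)
10. Blondel, V.D., Bournez, O., Koiran, P., Tsitsiklis, J.N.: *The stability of saturated linear dynamical systems is undecidable.* J. Comput. Syst. Sci. 62, 442–462 (2001)
11. Šíma, J., Orponen, P., Antti-Poika, T.: *On the computational complexity of binary and analog symmetric Hopfield nets.* Neural Comput. 12, 2965–2989 (2000)
12. Chatziafratis, V., Roughgarden, T., Wang, J.R.: *On the computational power of online gradient descent.* In: Conference on Learning Theory (2019)
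13. Andrade, G.P., Frongillo, R., Piliouras, G.: *No-regret learning in games is Turing complete.* In: ACM Conference on Economics and Computation (2023)
14. Lee, Y., Boche, H., Kutyniok, G.: *Computability of optimizers.* arXiv:2301.06148 (2023)
15. Facchinei, F., Pang, J.-S.: *Finite-Dimensional Variational Inequalities and Complementarity Problems, Vol. I.* Springer (2003)
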